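\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\ex{\mathbb{E}}
\def\D{\mathbb{D}}
\def\Db{\overline{\mathbb{D}}}
\def\T{\mathbb{T}}
\def\K{\mathcal{K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\parindent 0pt
\parskip 7pt

\title{Long memory and aggregation of AR($p$) processes:\\ A characterization of absolute summability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consider stable AR($p$) processes driven by a common shock, with lag polynomials drawn from a set $\K$. We prove that the autoregressive coefficients of the aggregate are absolutely summable for every distribution on $\K$ if and only if two conditions hold. The segment joining any two members of $\K$ must consist of stable polynomials, and on the unit circle all members must dominate in modulus one nonzero polynomial with simple zeros. Under these conditions we compute the sum of the coefficients, and we show that a real aggregate with finite variance has long memory exactly when its autoregressive representation has a root on the unit circle. This extends a theorem of Candelpergher, Miniconi and Pelgrin (2015) on AR(1) coefficients in $[0,1)$. In particular it covers, in every order, all distributions of real coefficients with $|\varphi_1|+\cdots+|\varphi_p|<1$.
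\medskip

\noindent JEL Classification Code: C22, C43.
\end{abstract}

\section{Introduction}

An average of many short-memory series can have long memory. Granger (1980) observed this for AR(1) processes with a Beta-distributed coefficient, and Zaffaroni (2004) treated ARMA processes with common and idiosyncratic shocks under semiparametric assumptions. Oppenheim and Viano (2004) and Dacunha-Castelle and Ferm\'{\i}n (2008) obtained seasonal long memory from AR($p$) processes with independently distributed roots. These papers describe the covariances or the spectrum of the aggregate. To forecast the aggregate, or to recover the common shock from it, one needs its infinite autoregressive representation (Lewbel, 1994). The coefficients $a_k$ of that representation are harder to control, because Wiener's lemma does not apply when the moving average coefficients $u_k$ are not summable.

Candelpergher, Miniconi and Pelgrin (2015, Theorem 1) proved that $\sum a_k$ converges for every distribution of an AR(1) coefficient on $[0,1)$. They deduced that the sum is one exactly when $\sum u_k=\infty$. In their setting classical results give more. A moment sequence on $[0,1)$ is log-convex, so $a_k\geq0$ by the theorem of Kaluza (1928) and the convergence is absolute; see also Horn (1970). Coefficients in $(-1,1)$ can be handled through the Nevanlinna representation of a reciprocal Cauchy transform, and we claim no novelty for real AR(1) processes. These arguments rely on the moment structure of $(u_k)$. Positivity and monotonicity of $(u_k)$ alone do not give absolute summability, by Ibragimov's counterexample to a conjecture of Erd\H{o}s, de Bruijn and Kingman (see Gomilko and Tomilov, 2017). For higher orders with dependent roots, we know of no earlier result that allows long memory and leaves the distribution arbitrary.

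This paper determines, for every order $p$, all the sets $\K$ of stable lag polynomials such that $\sum|a_k|<\infty$ for every distribution on $\K$. They are the sets that satisfy a segment condition and a differencing condition. No density, regular variation or independence of the roots is assumed. Under the two conditions we also bound $\sum|a_k|$, compute $\sum a_k$, and locate all the unit roots, seasonal ones included. One consequence is that the theorem of Candelpergher et al.\ holds, with absolute convergence, for AR($p$) processes with arbitrary nonnegative coefficients of sum less than one. Another is that absolute summability can fail for AR(2) processes with two positive roots.

Each of the two conditions has an antecedent elsewhere. Stability of segments of polynomials, and its expression through phase differences, is standard in robust control (Bartlett, Hollot and Lin, 1988; Anderson et al., 1990). The differencing condition is a scalar analogue of the resolvent condition for Ritt$_E$ operators (Bouabdillah and Le Merdy, 2022). We also borrow the device of comparing a sectorial integral with a monotone real one, which is familiar from subordination theory (e.g., Gomilko and Tomilov, 2018). The main new step deals with the frequencies at which this comparison breaks down because the individual transfer functions almost cancel.

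Section 2 sets out the model and the two conditions. Section 3 states the characterization and its consequences for long memory. Section 4 applies it to three families of processes, and Section 5 concludes. The proof of the characterization is in the Appendix.

\section{Aggregating individual AR($p$) processes}

We describe the individual processes and then define the coefficients of the aggregate. Throughout, $\D$ is the open unit disc and $\T$ is the unit circle. A polynomial is \emph{stable} if it has no zero in $\Db$.

\subsection{Individual dynamics}

Fix $p\geq1$ and let $L$ be the lag operator. Unit $i$ follows
\begin{equation}
P_i(L)x_{i,t}=\epsilon_t+e_{i,t},\qquad P_i(z)=1-\varphi_{i,1}z-\cdots-\varphi_{i,p}z^p,\qquad t\in\mathbb{Z}.
\end{equation}
\textbf{Assumption 1:} The $P_i$ are independent copies of a random polynomial $P$. Its law $\mu$ is carried by a nonempty Borel set $\K$ of stable polynomials of degree at most $p$ with constant term one.

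\textbf{Assumption 2:} The common shock $(\epsilon_t)$ is a real white noise with variance $\sigma_\epsilon^2>0$. The idiosyncratic shocks $(e_{i,t})$ are white noises, orthogonal to one another and to $(\epsilon_t)$. The shocks are independent of the $P_i$.

We allow complex coefficients unless stated otherwise. The results involve the following two properties of the set $\K$.

\textbf{Condition (S):} For all $P,Q\in\K$ and $w\in[0,1]$, the polynomial $wP+(1-w)Q$ is stable.

\textbf{Condition (D):} There is a nonzero polynomial $\Pi$, whose zeros (if any) are simple and lie on $\T$, such that $|P(z)|\geq|\Pi(z)|$ for all $P\in\K$ and $z\in\T$.

Condition (S) concerns two units at a time. Condition (D) says that a single differencing filter $\Pi(L)$, with no repeated unit root, makes the gains of all units uniformly bounded. By the maximum principle applied to $\Pi/P$, the inequality in (D) extends to $\Db$. We write $F$ for the zero set of $\Pi$. The set $\K=\{1-\varphi z:0\leq\varphi<1\}$ of Candelpergher et al.\ satisfies both conditions, with $\Pi(z)=(1-z)/2$.

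\subsection{Aggregate dynamics}

Each $P\in\K$ is a product of $p$ factors $1-xz$ with $|x|<1$. Hence the coefficients of the members of $\K$ are uniformly bounded, and
\begin{equation}
|P(z)|\geq(1-|z|)^p,\qquad z\in\D. \label{basic}
\end{equation}
It follows that
\begin{equation}
U(z)=\ex\left[\frac1{P(z)}\right]=\sum_{k\geq0}u_kz^k
\end{equation}
is analytic in $\D$, with $u_0=1$. By the law of large numbers, $u_k$ is the almost sure limit of the coefficient of $\epsilon_{t-k}$ in $N^{-1}\sum_{i\leq N}x_{i,t}$. When $\sum|u_k|^2<\infty$, we define the aggregate process by
\begin{equation}
X_t=\sum_{k\geq0}u_k\epsilon_{t-k}. \label{MA}
\end{equation}
The mode of convergence of the finite averages to $X_t$ is studied by Zaffaroni (2004) and plays no role here.

For any law $\mu$, the autoregressive coefficients are defined by $a_k=u_k-\sum_{j=1}^{k-1}a_ju_{k-j}$. Equivalently, near the origin,
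\begin{equation}
a(z)=\sum_{k\geq1}a_kz^k=1-\frac1{U(z)}.
\end{equation}
In the notation of Candelpergher et al., $U=1+m$ and $a=m/(1+m)$.

\section{Aggregate long memory and the summability of the autoregressive parameters}

We first explain the role of Condition (S). We then state the characterization and apply it to the process (\ref{MA}).

\subsection{The function $U$}

For $p=1$ the function $U$ has real part greater than $1/2$. In higher orders it may vanish, and Condition (S) is exactly what prevents this.

\begin{proposition}\label{PropS}
If (S) holds, then $\ex[1/P(z)]\neq0$ for every law on $\K$ and every $z\in\Db$ such that $\ex|P(z)|^{-1}<\infty$. If (S) fails, there is a law carried by two points of $\K$ for which $a$ has a pole in $\Db$ and $a_k$ does not tend to zero.
\end{proposition}

Proof: See Appendix A.

\subsection{The series $a(z)$ and the convergence of $\sum_{k\geq1}|a_k|$}

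Candelpergher et al.\ use the univalence of $a$ and a Tauberian theorem. Univalence is lost for $p\geq2$, as the example $P(z)=1-\varphi z^2$ shows. We prove instead that $1/U$ has bounded variation on $\T$, and then apply Hardy's inequality.

Only the points $\zeta\in F$ need attention. At distance $t$ from such a point, (D) makes $\ex|P|^{-1}$ comparable to the monotone function $V(t)=\ex[(|P(\zeta)|+t)^{-1}]$, and bounds $|U'|$ by a multiple of $-V'$ (Lemma \ref{L1}). This is enough wherever $|U|$ is comparable to $V$. However, (S) allows phase differences arbitrarily close to $\pi$, so $|U|$ may be much smaller than $V$. When that happens, two groups of units with opposite phases carry almost all the weight (Lemma \ref{L2}). One of these groups then forces a lower bound on $|U|$ at each later cancellation, and the bounds grow geometrically (Lemma \ref{L3}). The cancellations therefore contribute a finite amount of variation (Lemma \ref{L4}).

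\begin{theorem}\label{Main}
Let $p\geq1$ and let $\K$ be as in Assumption 1. The following statements are equivalent.
\begin{itemize}
\item[(i)] For every law on $\K$, $\sum_{k\geq1}|a_k|<\infty$.
\item[(ii)] For every law carried by a countable subset of $\K$, the series $a(z)$ converges in $\D$ and its sum extends continuously to $\Db$.
\item[(iii)] Conditions (S) and (D) hold.
\end{itemize}
In that case there is a constant $C_\K$ such that, for every law on $\K$, we have $ka_k\to0$ and
\begin{equation}
\sum_{k\geq1}|a_k|\leq C_\K\Big(\inf_{\D}|U|\Big)^{-2}<\infty. \label{bound}
\end{equation}
Moreover, for every $\zeta\in\T$,
\begin{equation}
\sum_{k\geq1}a_k\zeta^k=
\begin{cases}
1-\big(\ex[1/P(\zeta)]\big)^{-1}&\text{if }\ex|P(\zeta)|^{-1}<\infty,\\
1&\text{if }\ex|P(\zeta)|^{-1}=\infty.
\end{cases}\label{value}
\end{equation}
\end{theorem}

Proof: See Appendix B for the consequences of (iii), and Appendix C for its necessity.

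We add two comments. First, taking $\K=\{1-\varphi z:0\leq\varphi<1\}$ and $\zeta=1$ in (\ref{value}) gives Theorem 1 of Candelpergher et al. Second, the equivalence concerns all laws on $\K$, whether or not $\sum|u_k|^2$ is finite. A particular law may have summable coefficients even though its support violates (S) or (D).

Inequality (\ref{bound}) also tells us when the bound can be taken independent of the law. Put
\[
d(\K)=\inf\left\{\left|\frac{w}{P(z)}+\frac{1-w}{Q(z)}\right|:\ P,Q\in\K,\ w\in[0,1],\ z\in\Db\right\}.
\]

\begin{corollary}\label{Unif}
The sum $\sum|a_k|$ is bounded uniformly over all laws on $\K$ if and only if (D) holds and $d(\K)>0$.
\end{corollary}

Proof: A uniform bound $B$ implies (D) by Theorem \ref{Main}. It also gives $d(\K)\geq1/(1+B)$, because $|1/U|\leq1+B$. Conversely, $d(\K)>0$ implies (S). For $z\in\D$, the convex hull of $\{1/P(z):P\in\K\}$ then misses the origin, by Proposition \ref{PropS}. Each point of the hull lies in a possibly degenerate triangle with vertices of the form $1/P(z)$, and the point of this triangle nearest to the origin lies on an edge. Since $U(z)$ is in the closure of the hull, $|U(z)|\geq d(\K)$. Now apply (\ref{bound}). $\square$

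\subsection{Time series implications}

We say that $(X_t)$ has long memory if its autocovariances are not absolutely summable.

\begin{theorem}\label{TS}
Suppose that Assumptions 1 and 2 hold, that $\K$ consists of real polynomials and satisfies (S) and (D), and that $\sum u_k^2<\infty$. Then the process (\ref{MA}) satisfies
\begin{equation}
X_t=\sum_{k\geq1}a_kX_{t-k}+\epsilon_t, \label{AR}
\end{equation}
where the series converges absolutely, both almost surely and in $\mathcal{L}^2$. The following statements are equivalent:
\begin{itemize}
\item[(a)] $(X_t)$ has long memory;
\item[(b)] $\sum|u_k|=\infty$;
\item[(c)] $1-a$ has a zero on $\T$;
\item[(d)] $\ex|P(\zeta)|^{-1}=\infty$ for some $\zeta\in F$.
\end{itemize}
The zeros of $1-a$ in $\Db$ are exactly the points $\zeta$ in (d).
\end{theorem}

Proof: Theorem \ref{Main} gives $\sum|a_k|\,\|X_{t-k}\|_2<\infty$, and hence both modes of convergence. Equation (\ref{AR}) follows by comparing coefficients in $(1-a)U=1$. This identity also excludes zeros of $1-a$ in $\D$. The zeros on $\T$ are given by (\ref{value}), and $\ex|P(\zeta)|^{-1}$ is finite off $F$. Thus (c) and (d) are equivalent.

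Summable $u_k$ give summable autocovariances, so (a) implies (b). If $1-a$ has no zero in $\Db$, its reciprocal has summable coefficients by Wiener's lemma, so (b) implies (c). Under (c), the spectral density $\sigma_\epsilon^2|1-a(e^{i\omega})|^{-2}/(2\pi)$ is not essentially bounded, because $a$ is continuous. This gives (a). $\square$

In particular, the common shock is the innovation of the aggregate. Long memory can occur only at the finitely many frequencies given by $F$, which depend on $\K$ and not on the law.

\section{Examples}

We consider coefficients whose absolute values sum to less than one, AR(2) processes with real roots, and AR(1) processes with a complex coefficient.

\paragraph{Coefficients with absolute sum less than one}
The inequality $\sum|\varphi_j|<1$ is the most familiar sufficient condition for stability. It also suffices for aggregation, in every order.

\begin{proposition}\label{Ball}
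For each $p$ there is a constant $C_p$ with the following property. For every law of real coefficients with $|\varphi_1|+\cdots+|\varphi_p|<1$ almost surely,
\[
\sum_{k\geq1}|a_k|\leq C_p,\qquad
\sum_{k\geq1}a_k=1-\left(\ex\left[\frac1{1-\varphi_1-\cdots-\varphi_p}\right]\right)^{-1},
\]
where $1/\infty=0$. If the $\varphi_j$ are also nonnegative, then $\sum a_k=1$ if and only if $\sum u_k=\infty$.
\end{proposition}

To prove this, note that $|P(z)-1|<1$ on $\Db$. Hence $\re(1/P)>1/2$ and $d(\K)\geq1/2$. To check (D), let $z=e^{it}$ satisfy $z^{2j}\neq1$ for $1\leq j\leq p$. The number $P(z)$ is a convex combination of the $2p$ numbers $1\pm z^j$. Write each of them as $1-e^{i\omega}$ with $0<\omega<2\pi$, so that its argument is $(\omega-\pi)/2$.

Let $\alpha$ and $2\pi-\alpha'$ be the smallest and largest values of $\omega$. There are $j,k\leq p$ with $jt\equiv\alpha$ and $kt\equiv-\alpha'$ modulo $\pi$. Thus $k\alpha+j\alpha'$ is a positive multiple of $\pi$, and $\alpha+\alpha'\geq\pi/p$. The $2p$ numbers therefore lie in a sector of opening at most $\pi-\pi/(2p)$. Projecting on its bisector gives
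\[
|P(z)|\geq\sin\Big(\frac{\pi}{4p}\Big)\min_{j,\pm}|1\pm z^j|,
\]
and this extends to all of $\T$ by continuity. The least common multiple of $1-z^2,1-z^4,\ldots,1-z^{2p}$ has simple zeros and is divisible by every $1\pm z^j$. A small constant multiple of it can thus serve as $\Pi$.

The two displayed assertions now follow from Corollary \ref{Unif} and (\ref{value}). If the $\varphi_j$ are nonnegative, so are the Taylor coefficients of $1/P$, and $\sum u_k=\ex[1/P(1)]$. This proves the last assertion.

Even with nonnegative $\varphi_j$, the $a_k$ can be negative, so Kaluza's argument is not available. Giving equal weight to $1-xz$ and $1-yz^2$ yields $a_3=x^3/8-xy/2$, which is negative for $x=y=1/2$.

\paragraph{AR(2) processes with real roots}
For this family the only obstruction is a double unit root in the limit.

\begin{proposition}\label{AR2}
Let $\K$ consist of polynomials $(1-xz)(1-yz)$ with $x,y\in(-1,1)$. Then $\sum|a_k|<\infty$ for every law on $\K$ if and only if neither $(1-z)^2$ nor $(1+z)^2$ lies in the closure of $\K$. Moreover, there is a law on $\{(1-xz)^2:0\leq x<1\}$ with $\sum u_k^2<\infty$ for which $a$ is unbounded in $\D$.
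\end{proposition}

For $z\in\Db\setminus\{\pm1\}$, the segment from $1-z$ to $1+z$ subtends an angle of at most $\pi/2$ at the origin, since $\re[(1+z)(1-\bar z)]\geq0$. The arguments of two factors $1-xz$ and $1-x'z$ therefore differ by less than $\pi/2$. For $z=\pm1$ both factors are positive. Hence $P/Q$ is never a negative number, and (S) always holds.

The inequality in (D) passes to limits, so (D) excludes $(1\pm z)^2$ from the closure. For the converse, note that on $\T$ we have $|1-xz|\geq|1-z|/2$ if $x\geq0$, and $|1-xz|\geq|1+z|/2$ if $x\leq0$. If $(1\pm z)^2$ are not in the closure, there is $c\in(0,1)$ with $\min(|x|,|y|)\leq c$ whenever $xy>0$. Then (D) holds with $\Pi(z)=(1-c)(1-z^2)/4$. The law in the last assertion is constructed at the end of Appendix C.

\paragraph{AR(1) processes with a complex coefficient}
The real part of such a process is a damped stochastic cycle, whose damping and frequency both vary across units. The aggregate is real when the law is invariant under conjugation.

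\begin{proposition}\label{Complex}
Let $K\subset\D$ be a nonempty Borel set and $\K=\{1-\varphi z:\varphi\in K\}$. Then $\sum|a_k|<\infty$ for every law on $\K$ if and only if there are a nonempty finite set $E\subset\T$ and a constant $C$ such that
\begin{equation}
\dist(\varphi,E)\leq C(1-|\varphi|),\qquad\varphi\in K. \label{stolz}
\end{equation}
In that case $\sum|a_k|$ is bounded uniformly in the law. For $K=\D$ there is a law with $\sum|u_k|^2<\infty$ for which $\sum a_k$ diverges.
\end{proposition}

Here again $d(\K)\geq1/2$. Since $|1-\varphi z|=|\bar z-\varphi|$ on $\T$, Condition (D) means that $|y-\varphi|\geq c\dist(y,E)$ for all $y\in\T$ and $\varphi\in K$, for some nonempty finite $E\subset\T$ and some $c>0$. Taking $y$ nearest to $\varphi$ gives (\ref{stolz}). Conversely, (\ref{stolz}) gives $\dist(y,E)\leq(1+C)|y-\varphi|$. Theorem \ref{Main} and Corollary \ref{Unif} prove the first two assertions.

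For the last one, take Fej\'er's example of a function $h$, analytic in $\D$ and continuous on $\Db$, whose Taylor series diverges at $1$ (Zygmund, 1959, Chapter VIII). Normalize it so that $h(0)=0$ and $\max|h|<1$. Then $g=\re[(1+h)/(1-h)]$ is positive and continuous on $\T$, with mean one.

Such a function is a uniformly convergent sum of Poisson kernels,
\[
g(z)=\sum_nw_n\re\frac{1+\varphi_nz}{1-\varphi_nz},\qquad w_n>0,\quad\varphi_n\in\D
\]
(compare Bonsall and Walsh, 1989). To see this, approximate $g/2$ within $\frac14\min g$ by a Riemann sum of its Poisson integral. The remainder lies between $g/4$ and $3g/4$, and the step can be repeated. Integration gives $\sum w_n=1$. For the law with these weights, $2U-1$ and $(1+h)/(1-h)$ have the same real part and agree at $0$. Hence $a=h$, and $U=1/(1-h)$ is bounded.

\section{Conclusion}

Conditions (S) and (D) describe exactly the families of stable AR($p$) processes whose common-shock aggregates have absolutely summable autoregressive coefficients under every distribution. For real aggregates with finite variance drawn from such a family, long memory is equivalent to a root on the unit circle. The criterion can be checked on the parameter set alone, which is useful when the individual series and their distribution are not observed. We have not characterized the sets $\K$ obtained when only laws with $\sum|u_k|^2<\infty$ are considered, nor have we determined the growth of the constant $C_p$ in Proposition \ref{Ball}.

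\newpage
\section*{Appendix: Proofs}

\subsection*{Appendix A}

Proof of Proposition \ref{PropS}: Let $\theta_P$ be the continuous argument of $1/P$ on $\Db$ with $\theta_P(0)=0$. Then $|\theta_P|\leq p\pi/2$. Condition (S) says that $P/Q$ is never negative on $\Db$. By continuity,
\begin{equation}
|\theta_P(z)-\theta_Q(z)|<\pi,\qquad P,Q\in\K,\quad z\in\Db. \label{phase}
\end{equation}
Fix $z$ with $\ex|P(z)|^{-1}<\infty$ and put $\sigma=\sup_{P\in\K}\theta_P(z)$. All the phases lie in $[\sigma-\pi,\sigma]$. Taking the imaginary part of $e^{-i\sigma}\ex[1/P(z)]$ gives
\begin{equation}
\left|\ex\left[\frac1{P(z)}\right]\right|\geq\ex\left[\frac{\sin(\sigma-\theta_P(z))}{|P(z)|}\right], \label{half}
\end{equation}
with a nonnegative integrand. If the left side vanishes, then $\theta_P(z)\in\{\sigma-\pi,\sigma\}$ almost surely. By (\ref{phase}) only one of these values is attained. The left side then equals $\ex|P(z)|^{-1}>0$, a contradiction.

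If $wP+(1-w)Q$ has a zero in $\Db$, give weight $w$ to $Q$ and weight $1-w$ to $P$. Then $1-a=PQ/(wP+(1-w)Q)$ has a pole in $\Db$. This rules out $a_k\to0$, which would make $a$ analytic in $\D$ with $a(z)=o(1/(1-|z|))$ as $|z|\to1$. $\square$

\subsection*{Appendix B}

We assume (S) and (D) and prove (i), together with the further assertions of Theorem \ref{Main}. The positive constants $c$ and $C$ may change from line to line. They and the constants implied by $O$ and $\asymp$ depend only on $\K$ and the chosen $\Pi$, never on $P$ or $\mu$.

By (D) and the bound on the coefficients, each point of $\Db\setminus F$ has a neighbourhood in $\mathbb{C}$ on which $|P|$ is bounded below uniformly in $P\in\K$. Hence $U$ extends analytically to a neighbourhood of $\Db\setminus F$. By Proposition \ref{PropS}, it has no zero in $\Db\setminus F$.

The four lemmas below concern one side of one point $\zeta\in F$. The substitutions $P(z)\mapsto P(\zeta z)$ and $P(z)\mapsto\overline{P(\bar z)}$ preserve (S) and (D). So we may take $\zeta=1$ and study $U(e^{it})$ for small $t>0$. In this appendix $t$ denotes an angle. Put
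\[
r=r(P)=|P(1)|,\qquad\vartheta_P(t)=\theta_P(e^{it}),\qquad G(t)=U(e^{it}).
\]
Arguments of points in the upper half-plane are taken in $(0,\pi)$.

\textbf{The individual polynomials near a unit root}

\begin{lemma}\label{L1}
There are $t_0,\rho\in(0,1)$ and $\kappa\in(0,\pi/2)$ such that, for $P\in\K$ and $|t|\leq t_0$,
\begin{equation}
|P(e^{it})|\asymp r+|t|. \label{size}
\end{equation}
If $r\leq\rho$, then $\beta=iP'(1)$ and $\lambda=P(1)/\beta$ satisfy
\[
|\beta|\asymp1,\qquad|\lambda|\asymp r,\qquad\kappa\leq\arg\lambda\leq\pi-\kappa.
\]
In that case, with $\tau_P=\vartheta_P(0)+\arg\lambda$, we have $\beta=|\beta|e^{-i\tau_P}$ and
\begin{equation}
P(e^{it})=\beta(t+\lambda)(1+O(|t|)),\qquad\vartheta_P(t)=\tau_P-\arg(t+\lambda)+O(|t|). \label{local}
\end{equation}
\end{lemma}

Proof: For complex $s$ with $|s|\leq1$ we have $P(e^{is})=P(1)+\beta s+O(|s|^2)$ and $|\beta|\leq C$. The zero of $\Pi$ at $1$ is simple. So we can choose $c_0,t_0\in(0,1)$ such that, for $\im s\geq0$ and $|s|\leq t_0$, we have $|\Pi(e^{is})|\geq2c_0|s|$ and the remainder above is at most $c_0|s|/2$. For such $s$,
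\begin{equation}
|P(e^{is})|\geq2c_0|s|,\qquad|P(1)+\beta s|\geq c_0|s|. \label{lin}
\end{equation}
The first inequality and $\big||P(e^{it})|-r\big|\leq C|t|$ give (\ref{size}).

Let $r\leq\rho=c_0t_0/4$. Taking $s=t_0$ in (\ref{lin}) gives $|\beta|\geq3c_0/4$, so $|\lambda|\asymp r$ and $0<|\lambda|<t_0$. The point $s=-\lambda$ violates (\ref{lin}), so $\im\lambda>0$. Taking $s=-\re\lambda$ gives $|\beta|\im\lambda\geq c_0|\re\lambda|$, which provides $\kappa$.

By (\ref{lin}), the ratio $P(e^{it})/(\beta(t+\lambda))$ is $1+O(|t|)$ and stays within $1/2$ of $1$. Taking continuous arguments from $t=0$ gives (\ref{local}). The formula for $\beta$ follows from $P(1)=\beta\lambda$. $\square$

For a Borel set $S\subset\K$ and $0<t\leq t_0$, put
\[
V_S(t)=\ex\left[\frac{\mathbf{1}_S(P)}{r+t}\right],\qquad V=V_\K.
\]
The function $V$ is decreasing and $V(t)\leq1/t$. By (\ref{size}),
\begin{equation}
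\ex|P(e^{it})|^{-1}\asymp V(t),\qquad|G'(t)|\leq C\,\ex[(r+t)^{-2}]=-CV'(t). \label{GV}
\end{equation}
For $0<\eta<1$, define the set of cancellations
\[
Z_\eta=\{t\in(0,t_0]:\ V(t)\geq1/\eta,\ |G(t)|\leq\eta V(t)\}.
\]
It is closed in $(0,t_0]$, is contained in $(0,\eta]$, and shrinks as $\eta$ decreases.

\textbf{The structure of a cancellation}

If $\inf_\K r>0$, then $Z_\eta$ is empty for all laws once $\eta<\inf_\K r$, and Lemmas \ref{L2} and \ref{L3} hold vacuously. Assume therefore that $\inf_\K r=0$.

Multiplying all the polynomials by one constant of modulus one shifts every $\vartheta_P$ and $\tau_P$ by the same amount. It leaves $r$, $\lambda$, $|G|$ and $|G'|$ unchanged, and preserves (\ref{phase})--(\ref{GV}). In the local estimates we may thus assume that
\begin{equation}
\lim_{\xi\downarrow0}\ \sup\{\tau_P:P\in\K,\ r(P)\leq\xi\}=\pi. \label{norm}
\end{equation}
Put $\sigma(t)=\sup_{P\in\K}\vartheta_P(t)$. We claim that
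\begin{equation}
0\leq\vartheta_Q(0)\leq\pi\quad\text{for all }Q\in\K,\qquad\lim_{t\downarrow0}\sigma(t)=\pi. \label{edge}
\end{equation}
Take $P_n\in\K$ with $r(P_n)\to0$ and $\tau_{P_n}\to\pi$. For fixed $t\in(0,t_0]$, (\ref{local}) gives
\[
\liminf_n\vartheta_{P_n}(t)\geq\pi-Ct,\qquad\limsup_n\vartheta_{P_n}(-t)\leq Ct.
\]
Hence $\sigma(t)\geq\pi-Ct$. By (\ref{phase}) we also get $\vartheta_Q(t)\geq-Ct$ and $\vartheta_Q(-t)\leq\pi+Ct$. Letting $t\downarrow0$ proves the first claim.

Now fix $\xi\leq\rho$. If $r(Q)\leq\xi$, then $\vartheta_Q(t)\leq\tau_Q+Ct$ by (\ref{local}). If $r(Q)>\xi$, then $|\vartheta_Q'|\leq C/\xi$ by (\ref{size}), so $\vartheta_Q(t)\leq\pi+Ct/\xi$. Letting $t\downarrow0$ and then $\xi\downarrow0$ gives $\limsup\sigma(t)\leq\pi$, which proves (\ref{edge}).

For $0<\delta<\rho$ and $0<t\leq t_0$, partition $\K$ into
\[
A_t=\{r\leq\delta t,\ |\tau_P-\pi|\leq\delta\},\qquad B_t=\{r\geq t/\delta,\ \vartheta_P(0)\leq\delta\},\qquad R_t=\K\setminus(A_t\cup B_t).
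\]

\begin{lemma}\label{L2}
There is $b\in(0,1)$ with the following property. For each $\delta\in(0,\rho)$ there is $\eta>0$ such that, for every law and every $t\in Z_\eta$,
\[
V_{A_t}(t)\geq bV(t),\qquad V_{B_t}(t)\geq bV(t),\qquad V_{R_t}(t)\leq\delta V(t).
\]
\end{lemma}

Proof: Given $\mu$ and $t$, let $\nu$ be the probability measure proportional to $|P(e^{it})|^{-1}\mu(dP)$. By (\ref{size}) there is a constant $C_1\geq1$ with
\[
C_1^{-1}\nu(S)\leq V_S(t)/V(t)\leq C_1\nu(S)
\]
for all $S$. Put $b=1/(4C_1)$ and fix $\delta$. Take any laws $\mu_n$ and any points $t_n$ in the corresponding sets $Z_{1/n}$, and let $\nu_n$ be the associated measures. It suffices to show that $\nu_n(A_{t_n})$ and $\nu_n(B_{t_n})$ both tend to $1/2$.

We have $t_n\to0$, and $\nu_n(r>\xi)\leq C_1/(n\xi)\to0$ for each $\xi>0$. By (\ref{GV}),
\[
\int e^{i\vartheta_P(t_n)}\,\nu_n(dP)\to0.
\]
The phases $\vartheta_P(t_n)$ lie in $[\sigma(t_n)-\pi,\sigma(t_n)]$. By (\ref{edge}), any weak limit of their laws under $\nu_n$ is carried by $[0,\pi]$. It integrates both sine and cosine to zero, so it has mass $1/2$ at each endpoint. Thus, for each $\xi\in(0,\rho)$, the events
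\[
\{r\leq\xi,\ \vartheta_P(t_n)\geq\pi-\xi\}\qquad\text{and}\qquad\{r\leq\xi,\ \vartheta_P(t_n)\leq\xi\}
\]
both have $\nu_n$-probability tending to $1/2$. We show that they are contained in $A_{t_n}$ and $B_{t_n}$ respectively, when $\xi$ is small and $n$ is large.

Put $\alpha_1=\arg(t_n+\lambda)$ and $\alpha_2=\arg\lambda-\alpha_1$. These angles are positive and their sum lies in $[\kappa,\pi-\kappa]$. The sine rule in the triangle with vertices $0$, $t_n$ and $t_n+\lambda$ gives
\[
|\lambda|/t_n=\sin\alpha_1/\sin\alpha_2.
\]
On the first event, (\ref{local}) gives $\tau_P-\alpha_1\geq\pi-\xi-Ct_n$. Together with (\ref{norm}), this makes $|\tau_P-\pi|$ and $\alpha_1$ uniformly as small as we wish. The same is then true of $r/t_n$.

On the second event, (\ref{local}) gives $\vartheta_P(0)+\alpha_2\leq\xi+Ct_n$. Both terms are nonnegative by (\ref{edge}), so both are uniformly as small as we wish. The same is then true of $t_n/r$. This proves the two inclusions. $\square$

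\textbf{Successive cancellations}

\begin{lemma}\label{L3}
There are $M>1$ and $\eta\in(0,1)$ such that, for every law and every $t\in Z_\eta$:
\begin{itemize}
\item[(a)] $|G'(s)|\leq C\re G'(s)$ for all $s\in[t/M,t]$;
\item[(b)] if $s\in Z_\eta$ and $s\leq t/M$, then $V(s)\geq(1+b)V(t)$ and $|G(s)|\geq cV(t)$.
\end{itemize}
\end{lemma}

Proof: Put $M=16/b^2$. We choose $\delta$ small, in particular below $\min(\rho,b^2/8,\kappa/2)$. We then choose $\eta$ small, in particular small enough for Lemma \ref{L2}. Within this proof, $c$ and $C$ do not depend on $\delta$ or $\eta$.

(a) Let $s\in[t/M,t]$ and $g_P(s)=1/P(e^{is})$, so that $G'=\ex[g_P']$. The derivative of $P(e^{is})$ is $\beta+O(s)$. On $A_t$ we have $|\lambda|\leq C\delta Ms$ and $-1/\beta=e^{i(\tau_P-\pi)}/|\beta|$. So (\ref{local}) gives
\[
g_P'(s)=\frac{1+O(\delta M+\eta)}{|\beta|s^2},\qquad\text{and hence}\qquad\re g_P'(s)\geq\frac{c}{t(r+t)}.
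\]
For every $P\in\K$, (\ref{size}) gives
\[
|g_P'(s)|\leq\frac{C}{(r+s)^2}\leq\frac{CM^2}{t(r+t)}.
\]
On $B_t$ it gives the better bound $C/r^2\leq C\delta/(t(r+t))$. Integrating and using Lemma \ref{L2}, we obtain
\[
\re G'(s)\geq(cb-C\delta-CM^2\delta)\frac{V(t)}t,\qquad|G'(s)|\leq CM^2\frac{V(t)}t.
\]
This proves (a) for small $\delta$.

(b) On $A_t$ we have $r+s\leq(r+t)/2$. Hence $V(s)\geq V(t)+V_{A_t}(t)\geq(1+b)V(t)$.

Next, $\mu(A_t)\geq tV_{A_t}(t)\geq btV(t)$. We claim that
\begin{equation}
\mu(A_t\cap\{r>s\})\geq\tfrac12btV(t). \label{mass}
\end{equation}
Otherwise $\mu(r\leq s)\geq\frac12btV(t)$, and so $V(s)\geq btV(t)/(4s)$. On $A_t$ we have $\vartheta_P(0)=\tau_P-\arg\lambda\geq\kappa-\delta>\delta$. Therefore $B_s\subset B_t\cup R_t$. The ratio $(r+t)/(r+s)$ is at most $2$ on $B_t$, and at most $t/s$ everywhere. Lemma \ref{L2}, applied at $s$ and at $t$, now gives
\[
\frac{b^2t}{4s}V(t)\leq bV(s)\leq V_{B_s}(s)\leq2V(t)+\frac{\delta t}sV(t).
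\]
Thus $b^2/4\leq2/M+\delta=b^2/8+\delta$, which contradicts the choice of $\delta$. This proves (\ref{mass}).

Let $P\in A_t$ with $r>s$. Then $|\lambda|\geq cs$, so
\[
\sin\arg(s+\lambda)\geq\frac{|\lambda|\sin\kappa}{s+|\lambda|}\geq c.
\]
By (\ref{local}), the angle $\sigma(s)-\vartheta_P(s)$ differs from $\arg(s+\lambda)$ by at most $|\sigma(s)-\pi|+\delta+Cs$. Since $s\leq\eta$, (\ref{edge}) shows that $\sin(\sigma(s)-\vartheta_P(s))\geq c$ when $\delta$ and $\eta$ are small. Also $|P(e^{is})|\leq Ct$. Restricting the expectation in (\ref{half}) to these $P$ and using (\ref{mass}) gives $|G(s)|\geq cV(t)$. $\square$

\textbf{The variation of $1/U$ near a unit root}

\begin{lemma}\label{L4}
As $t\downarrow0$, $G(t)$ tends to $\ex[1/P(1)]\neq0$ if $\ex[1/r]<\infty$, and $|G(t)|\to\infty$ otherwise. In both cases $\ell=\inf_{(0,t_0]}|G|$ is positive and
\[
\int_0^{t_0}\frac{|G'(t)|}{|G(t)|^2}\,dt\leq C(1+\ell^{-2}).
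\]
\end{lemma}

Proof: Fix $M$ and $\eta$ as in Lemma \ref{L3}, and write $Z=Z_\eta$. Define $t_1=\max Z$ and $t_{j+1}=\max(Z\cap(0,t_j/M])$ for as long as these sets are nonempty. The intervals $I_j=[t_j/M,t_j]$ cover $Z$. By Lemma \ref{L3}(b) we have $V(t_j)\geq(1+b)^{j-1}$ and
\begin{equation}
|G|\geq\ell_j:=c(1+b)^j\quad\text{on }Z\cap I_j,\qquad j\geq2. \label{growth}
\end{equation}

If $\ex[1/r]<\infty$, the first assertion follows from (\ref{size}), dominated convergence and Proposition \ref{PropS}. If $\ex[1/r]=\infty$, then $V(t)\to\infty$. Small points $t\notin Z$ then satisfy $|G(t)|>\eta V(t)$, and small points of $Z$ are covered by (\ref{growth}) with $j$ large. Hence $|G(t)|\to\infty$. Since $G$ is continuous and nonzero on $(0,t_0]$, we get $\ell>0$ in both cases. Put $\ell_1=\ell$.

We split the integral into three parts. By (\ref{GV}), the set $\{V<1/\eta\}$ contributes at most
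\[
C\ell^{-2}\int_{\{V<1/\eta\}}(-V')\,dt\leq\frac{C}{\eta\ell^2}.
\]
The set $\{V\geq1/\eta\}\setminus Z$ contributes at most
\[
C\eta^{-2}\int_{\{V\geq1/\eta\}}\frac{-V'}{V^2}\,dt\leq\frac C\eta.
\]
By Lemma \ref{L3}(a), $\re G$ is nondecreasing on $I_j$, and the substitution $x=\re G(t)$ gives
\[
\int_{Z\cap I_j}\frac{|G'|}{|G|^2}\,dt\leq C\int_{I_j}\frac{\re G'}{\max(\ell_j,|\re G|)^2}\,dt\leq C\int_{\mathbb{R}}\frac{dx}{\max(\ell_j,|x|)^2}=\frac{4C}{\ell_j}.
\]
By (\ref{growth}), the sum of these terms is at most $C(1+\ell^{-1})$. $\square$

\textbf{Proof of Theorem \ref{Main}: sufficiency}

We use four classical facts about Hardy spaces on $\D$ (Duren, 1970, Theorems 3.2, 2.11, 3.10, 3.11 and Section 3.6).
\begin{enumerate}
\item An analytic function with positive real part belongs to $H^q$ for all $q<1$.
\item A function in some $H^q$, $q>0$, with essentially bounded boundary values belongs to $H^\infty$.
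\item If $f\in H^1$ and its boundary function has bounded variation, then $f$ is continuous on $\Db$ and $f'\in H^1$. The variation equals $\int_0^{2\pi}|f'(e^{it})|\,dt$.
\item Hardy's inequality: if $f=\sum f_kz^k$ and $f'\in H^1$, then $\sum_{k\geq1}|f_k|\leq\frac12\int_0^{2\pi}|f'(e^{it})|\,dt$.
\end{enumerate}

Let $f=1/U=1-a$. Apply Lemma \ref{L4} on both sides of each $\zeta\in F$. The two one-sided limits of $f$ at $\zeta$ agree. They equal $(\ex[1/P(\zeta)])^{-1}$ if $\ex|P(\zeta)|^{-1}<\infty$, and zero otherwise. So the restriction of $f$ to $\T\setminus F$ extends to a continuous function on $\T$. Let $\Lambda$ be its maximum modulus. Outside the arcs covered by Lemma \ref{L4}, (D) gives $|U'|\leq C$. The total variation of $f$ on $\T$ is therefore at most $C(1+\Lambda^2)$.

Fix $Q\in\K$. The function $QU$ takes no value $-w\leq0$ in $\D$. Otherwise, adding mass $w$ at $Q$ to $\mu$ and normalizing would give a law that contradicts Proposition \ref{PropS}. Thus $(QU)^{-1/2}$ has positive real part, and $f\in H^{1/4}$ by fact 1. By fact 2, $f\in H^\infty$, so $\Lambda=\sup_\D|f|\geq f(0)=1$.

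Facts 3 and 4 now give $\sum|a_k|\leq C\Lambda^2$, which is (\ref{bound}). Since $f'\in H^1$, the Riemann--Lebesgue lemma gives $ka_k\to0$. Formula (\ref{value}) holds off $F$ because $f=1/U$ there, and on $F$ by the limits found above. $\square$

\subsection*{Appendix C}

\textbf{Proof of Theorem \ref{Main}: necessity}

Clearly (i) implies (ii), and (ii) implies (S) by Proposition \ref{PropS}. We assume that (S) holds and (D) fails, and construct a law that violates (ii). Any sum $W=\sum w_k/Q_k$ with $Q_k\in\K$, $w_k>0$ and $\sum w_k<\infty$ is a positive multiple of the function $U$ of a law carried by a countable set. So it suffices to find such a $W$ for which $1/W$ has no continuous extension to $\Db$.

Suppose that every $\zeta\in\T$ had a neighbourhood in $\T$ on which $|P(z)|\geq c_\zeta|z-\zeta|$ for all $P\in\K$, with $c_\zeta>0$. Take a finite subcover, with distinct centres $\zeta_j$. A small multiple of $\prod_j(z-\zeta_j)$ would then satisfy (D). Hence there are $\zeta\in\T$, $P_n\in\K$ and $z_n\in\T\setminus\{\zeta\}$ with
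\begin{equation}
z_n\to\zeta,\qquad P_n(z_n)=o(|z_n-\zeta|). \label{fail}
\end{equation}
Passing to a subsequence, we may assume that $P_n$ converges to a polynomial $P_*$. Then $P_*(0)=1$ and $P_*(\zeta)=0$.

\emph{Case 1: the zero of $P_*$ at $\zeta$ is simple.} We have
\[
P_n(\zeta)=P_n(z_n)-(z_n-\zeta)(P_*'(\zeta)+o(1)),
\]
so $P_n(z_n)/P_n(\zeta)\to0$ by (\ref{fail}). Let $\Delta$ be the intersection of $\Db$ with a closed disc centred at $\zeta$ that contains no other zero of $P_*$. Put $v_n=\min_\Delta|P_n|$ and $g_n=v_n/P_n$. Then
\[
v_n\to0,\qquad\sup_{\Delta\cap\D}|g_n|=1,\qquad g_n(\zeta)\to0.
\]
Moreover $g_n\to0$ uniformly on the part of $\Delta$ outside any neighbourhood of $\zeta$.

We select terms $h_k=g_{n_k}$ and neighbourhoods $N_1=\Delta\supset N_2\supset\cdots$ of $\zeta$ in $\Delta$. Given $N_k$, pick $y_k'\in N_k\cap\D$. Choose $n_k$ so that $v_{n_k}<2^{-k}$ and
\[
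|h_k|<2^{-k}\quad\text{on }(\Delta\setminus N_k)\cup\{\zeta,y_k'\}.
\]
Pick $y_k\in\Delta\cap\D$ with $|h_k(y_k)|>1/2$. Necessarily $y_k\in N_k$. Finally choose $N_{k+1}\subset N_k$ of diameter less than $1/k$, containing neither $y_k$ nor $y_k'$, on which $|h_k|<2^{-k}$.

By construction, $|h_j(y_k')|<2^{-j}$ for all $j$, and $|h_j(y_k)|<2^{-j}$ for $j\neq k$. Let $W=\sum h_j$ and $W_*=\sum h_j(\zeta)$. Both $y_k$ and $y_k'$ tend to $\zeta$, so dominated convergence gives
\[
W(y_k')\to W_*,\qquad W(y_k)-h_k(y_k)\to W_*.
\]
If $1/W$ extended continuously to $\Db$, the first limit would force its value at $\zeta$ to be nonzero. Then $W(y_k)\to W_*$ as well, which contradicts $|h_k(y_k)|>1/2$.

\emph{Case 2: the zero of $P_*$ at $\zeta$ has multiplicity $q\geq2$.} We create near-zeros one at a time, as Gomilko and Tomilov (2017) do for renewal sequences. Start from $W_0=1/Q_0$ with any $Q_0\in\K$, and $y_0=0$. We construct $W_k=W_{k-1}+w_k/Q_k$ and $y_k\in\D$ such that
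\begin{equation}
|W_k(y_k)|<2^{-k},\qquad0<w_k\leq2^{-k}\min_{j<k}(1-|y_j|)^p. \label{step}
\end{equation}
By (\ref{basic}), the limit $W$ then satisfies $|W(y_k)|\leq2^{1-k}$ for $k\geq1$. Hence $1/W$ is unbounded in $\D$.

Let $A=W_{k-1}(\zeta)$, which is nonzero by Proposition \ref{PropS}. For fixed $|\omega|<\pi/2$ and small $h>0$, the point $y=\zeta(1-he^{i\omega})$ lies in $\D$, and
\[
P_*(y)=Bh^qe^{iq\omega}(1+O(h))
\]
with a constant $B\neq0$. Since $q\geq2$, the values $e^{-iq\omega}$ are dense in $\T$. So we can fix $\omega$ with
\[
\big|A+|AB|B^{-1}e^{-iq\omega}\big|<2^{-k}.
\]
Put $w_k=|AB|h^q$ and $y_k=y$. For small $h$, the second condition in (\ref{step}) holds, and $|W_{k-1}(y_k)+w_k/P_*(y_k)|<2^{-k}$. Taking $Q_k=P_n$ with $n$ large gives the first condition. $\square$

\textbf{The law in Proposition \ref{AR2}}

We follow Case 2 with $\zeta=1$ and $Q_0=1$, making explicit choices. At step $k$ we have $A=W_{k-1}(1)>0$. Fix $\delta>0$ with $A|1+(\delta-i)^{-2}|<2^{-k}$. Put $x=1-\delta h$, $Q_k(z)=(1-xz)^2$ and $w_k=Ah^2$. As $h\downarrow0$,
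\[
W_{k-1}(e^{ih})+\frac{w_k}{Q_k(e^{ih})}\to A\big(1+(\delta-i)^{-2}\big).
\]
So (\ref{step}) holds for small $h$, with $y_k\in\D$ close enough to $e^{ih}$. The squares of the Taylor coefficients of $w_k/Q_k$ sum to
\[
w_k^2\,\frac{1+x^2}{(1-x^2)^3}\leq\frac{2A^2h}{\delta^3},
\]
which is less than $4^{-k}$ for small $h$. The resulting $W$ has square-summable coefficients, and $1/W$ is unbounded in $\D$. $\square$

\section*{References}
\small

Anderson, B.D.O., S. Dasgupta, P. Khargonekar, F.J. Kraus and M. Mansour (1990). Robust strict positive realness: characterization and construction. \emph{IEEE Transactions on Circuits and Systems} 37, 869--876.

Bartlett, A.C., C.V. Hollot and H. Lin (1988). Root locations of an entire polytope of polynomials: it suffices to check the edges. \emph{Mathematics of Control, Signals and Systems} 1, 61--71.

Bonsall, F.F. and D. Walsh (1989). Vanishing $l^1$-sums of the Poisson kernel, and sums with positive coefficients. \emph{Proceedings of the Edinburgh Mathematical Society} 32, 431--447.

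Bouabdillah, O. and C. Le Merdy (2022). Polygonal functional calculus for operators with finite peripheral spectrum. arXiv:2203.05373.

Candelpergher, B., M. Miniconi and F. Pelgrin (2015). Long-memory process and aggregation of AR(1) stochastic processes: A new characterization. arXiv:1506.07446.

Dacunha-Castelle, D. and L.J. Ferm\'{\i}n (2008). Aggregation of autoregressive processes and long memory. arXiv:0811.1917.

Duren, P.L. (1970). \emph{Theory of $H^p$ Spaces}. Academic Press.

Gomilko, A. and Y. Tomilov (2017). On the problem by Erd\H{o}s--de Bruijn--Kingman on regularity of reciprocals for exponential series. arXiv:1701.04357.

Gomilko, A. and Y. Tomilov (2018). On discrete subordination of power bounded and Ritt operators. \emph{Indiana University Mathematics Journal} 67, 781--829.

Granger, C.W.J. (1980). Long memory relationships and the aggregation of dynamic models. \emph{Journal of Econometrics} 14, 227--238.

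Horn, R.A. (1970). On moment sequences and renewal sequences. \emph{Journal of Mathematical Analysis and Applications} 31, 130--135.

Kaluza, T. (1928). \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Mathematische Zeitschrift} 28, 161--170.

Lewbel, A. (1994). Aggregation and simple dynamics. \emph{American Economic Review} 84, 905--918.

Oppenheim, G. and M.-C. Viano (2004). Aggregation of random parameters Ornstein--Uhlenbeck or AR processes: some convergence results. \emph{Journal of Time Series Analysis} 25, 335--350.

Zaffaroni, P. (2004). Contemporaneous aggregation of linear dynamic models in large economies. \emph{Journal of Econometrics} 120, 75--102.

Zygmund, A. (1959). \emph{Trigonometric Series}, Volume I, second edition. Cambridge University Press.

\end{document}
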